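# Computing the Gray-Wyner Rate-Distortion Function from Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a standardized Gaussian pair, the weighted rate-distortion function of the Gray-Wyner system depends on the source through one correlation coefficient. We ask how many independent samples are needed to compute this function, to a fixed additive accuracy, when the source law is unknown. Give the common link weight $1$ and the private links weights $a,b$ in the non-degenerate range $a,b<1<a+b$. Consider finite sources in which every letter has a zero-distortion reproduction, with reproduction alphabets of sizes $N_1,N_2$. We show that the plug-in estimate succeeds with $O(M)$ samples, where
$$M=N_2N_1^{(a+b-1)/b}+N_1N_2^{(a+b-1)/a}.$$
In the worst case it needs $\Omega(M)$ samples, and every estimator needs $\Omega(M/\log M)$. For real sources with second moments at most one and quadratic distortions $D_1,D_2\le 1/2$, the same expression with $N_i=D_i^{-1/2}$ gives the sample complexity up to logarithmic factors. In contrast, at small distortions the lossy Wyner's common information is discontinuous at the Gaussian source, so no sample size guarantees an accurate estimate of it.

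## I. Introduction

Gray and Wyner [1] characterized the rates at which two correlated sources can be delivered over one common link and two private links. Their characterization is a non-convex optimization over an auxiliary random variable, and it has been evaluated for few sources.

Chen *et al.* [2] evaluated the minimum weighted sum rate, called the rate-distortion (RD) function, for a Gaussian pair under quadratic distortion, assuming Gaussian auxiliary variables. From it they recovered the lossy Wyner's common information (CI) of Viswanatha *et al.* [3]. Yu [4] determined the Gaussian region without that assumption. Sula and Gastpar [5] gave Shannon-type bounds for other sources.

These results take the source law as given. In applications it is often known only through data: de Andrade *et al.* [6] trained Gray-Wyner codecs, and Huang and El Gamal [7] computed Wyner's CI from samples. Bruno and Vaccaro [8] showed that Wyner's CI is NP-hard to compute from a known law, but this does not say how much data is needed.

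The statistical question has been studied for a single link. Harrison and Kontoyiannis [9] gave conditions under which the plug-in estimate of the ordinary RD function is consistent, and Yang *et al.* [10] gave finite-sample bounds. For the entropy of a $K$-letter source, the plug-in estimate needs order $K$ samples and the best estimator needs order $K/\log K$ [11]–[13]. This suggests that a pair of $N$-letter sources should need about $N^2$ samples. We know of no earlier sample complexity result for the Gray-Wyner RD function with non-degenerate weights.

We find that the correct exponent lies strictly between $1$ and $2$ and is set by the link weights. There are three contributions.

- For finite alphabets and fixed accuracy, we determine the worst-case sample size of the plug-in estimate up to a constant factor. No estimator improves on it by more than a logarithmic factor.
- Under quadratic distortion, we quantify the cost of replacing the Gaussian assumption of [2] by a second-moment bound. For weights $(3,2,2)$ and equal distortions $D$, the sample complexity is $D^{-3/4}$ up to logarithmic factors.
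- We show that the passage from the RD function to Wyner's CI in [2] is not stable. At small distortions, an arbitrarily small perturbation of the Gaussian source raises the CI to the whole sum rate.

Section II formulates the problem and Section III states the results. Sections IV and V prove the upper and lower bounds. Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model of the Lossy Gray-Wyner Network

An encoder observes independent copies of $S=(X_1,X_2)\sim P$. It sends a common message to two decoders and a private message to each. Decoder $i$ must reproduce $X_i$ with average distortion at most $D_i$ under a measure $d_i$. Logarithms are natural.

Scale the link weights to $(\alpha_0,\alpha_1,\alpha_2)=(1,a,b)$. The RD function is [1], [2]
$$R(P)=\inf\big\{I(S;U)+aI(S;\hat X_1|U)+bI(S;\hat X_2|U)\big\},\tag{1}$$
where the infimum is over test channels from $S$ to $(U,\hat X_1,\hat X_2)$ with $\mathbb E\,d_i(X_i,\hat X_i)\le D_i$. Throughout, the weights lie in the non-degenerate range of [2]:
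$$0<a,b<1,\qquad \lambda\triangleq a+b-1>0.$$

A *finite instance* consists of:

- finite source alphabets, of any size;
- reproduction alphabets of sizes $N_1,N_2\ge2$;
- finite distortion measures with $\min_{\hat x}d_i(x,\hat x)=0$ for every $x$;
- levels $D_1,D_2\ge0$.

In the *lossless instance*, the source alphabets equal the reproduction alphabets, the distortions are Hamming, and $D_1=D_2=0$.

### B. Problem Expression of Sample Complexity

An estimator knows the instance and observes independent samples $S_1,\dots,S_m$ from $P$. It is *$\varepsilon$-accurate* on a class of laws if, for each $P$ in the class, its output is within $\varepsilon$ of $R(P)$ with probability at least $2/3$. The *sample complexity* is the least $m\ge1$ for which such an estimator exists. For finite instances the class contains all laws.

The *plug-in estimate* is $R(\hat P)$, where $\hat P$ is the empirical law. We count samples only and place no limit on running time. Constants $c,C>0$ depend only on $a,b,\varepsilon$ and may change from line to line.

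We use the Blahut-type form of (1); compare [2, Lemma 3] and [14]. For multipliers $\beta=(\beta_1,\beta_2)$ and $s=(x_1,x_2)$, put
$$A_s(i)=e^{-\beta_1d_1(x_1,i)/a},\qquad B_s(j)=e^{-\beta_2d_2(x_2,j)/b}.$$
Here $\beta_i\in[0,\infty)$ if $D_i>0$. If $D_i=0$, we use only $\beta_i=\infty$, with $\infty\cdot0=0$. Let $\mathcal Z_\beta$ be the convex hull of the functions
$$Z_{f,g}(s)=\langle A_s,f\rangle^a\langle B_s,g\rangle^b,$$
where $f,g$ are probability vectors on the reproduction alphabets. This set is compact. We write $E_Q$ for expectation over $S\sim Q$.

**Lemma 1.** *For every finite instance and every law $Q$,*
$$R(Q)=\max_\beta\{L_\beta(Q)-\beta_1D_1-\beta_2D_2\},\qquad L_\beta(Q)=\min_{Z\in\mathcal Z_\beta}E_Q[-\log Z].\tag{2}$$

*Proof.* By time sharing, (1) is convex and nonincreasing in $(D_1,D_2)$. Dualizing the constraints with $D_i>0$ gives the first identity, with $L_\beta$ the minimum of the Lagrangian.

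Write the three mutual informations as minima of relative entropies over output laws $\pi(u)$, $f_u$ and $g_u$. Minimize over the channels to $\hat X_1,\hat X_2$, and then over the channel to $U$. The Gibbs variational principle leaves $E_Q[-\log\sum_u\pi(u)Z_{f_u,g_u}]$. ∎

## III. Main Results and Sample Complexity of the RD Function

### A. Results for Finite Alphabets

Define
$$M_1=N_2N_1^{\lambda/b},\qquad M_2=N_1N_2^{\lambda/a},\qquad M=M(N_1,N_2)=M_1+M_2.$$

**Theorem 1.** *For non-degenerate weights and every $\varepsilon>0$, there is $C$ such that, for every finite instance, the plug-in estimate is $\varepsilon$-accurate whenever $m\ge CM$.*

The proof is in Section IV. We take a dual certificate for $P$ and show that it remains nearly feasible for $\hat P$. The main step expands $Z_{f,g}$ exactly as a mixture of functions indexed by lists of reproduction letters.

**Theorem 2.** *For non-degenerate weights and every $\varepsilon>0$, there is $c$ such that, for every lossless instance:*

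1. *the plug-in estimate is not $\varepsilon$-accurate when $m<cM$;*
2. *no estimator is $\varepsilon$-accurate when $m<cM/\log M$.*

The proof is in Section V. It constructs two random sources that produce almost the same data but have well-separated RD functions.

**Remark 1.** For $N_1=N_2=N$, the order of $M$ is $N^\gamma$, where
$$\gamma=1+\frac{\alpha_1+\alpha_2-\alpha_0}{\min\{\alpha_1,\alpha_2\}}\in(1,2).$$
The RD function therefore takes polynomially fewer samples than the joint entropy. For the uniform source it is estimated correctly even though almost all sampled pairs are seen only once.

**Remark 2.** The threshold has a coding interpretation. One can fit the sample by sending $X_1$ on the common link and naming $X_2$ among the partners with which $X_1$ was observed. For the uniform source this appears cheaper than separate coding when $m<M_1$. The mirror scheme gives $M_2$. Theorem 1 says that no choice of $U$, for any finite instance and source, overfits at a larger order of sample size.

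For the uniform lossless source, the theorem is close in spirit to the random constructions of pairs with non-extractable mutual information in [15].

### B. Results for Quadratic Distortion

Now let the sources and reproductions be real, with $d_i(x,\hat x)=(x-\hat x)^2$.

**Theorem 3.** *Fix non-degenerate weights and $\varepsilon>0$. Let $0<D_1,D_2\le1/2$ and $M_D=M(D_1^{-1/2},D_2^{-1/2})$. On the class of laws with $\mathbb EX_1^2,\mathbb EX_2^2\le1$, the sample complexity $m^*$ satisfies*
$$c\,M_D/\log M_D\le m^*\le C\,M_D\log M_D.$$
*On the class of laws supported in $[-1,1]^2$, the same lower bound holds and $m^*\le CM_D$.*

The proof, in Appendix A, reduces both bounds to the finite case.

**Remark 3.** The lower bound holds for every fixed $\varepsilon$, however large. It limits any extension of the formula of [2] to all finite-variance sources, even one that is correct only to within a fixed number of nats. At equal distortions $D$, evaluating such a formula from data takes at least $D^{-\gamma/2+o(1)}$ samples in the worst case.

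### C. Wyner's Common Information

Let $R_{12}(P)$ be the ordinary joint RD function at $(D_1,D_2)$. Following [3], take the infimum of $I(S;U)$ over the test channels in (1) whose unweighted sum rate is at most $R_{12}(P)+\delta$. Its limit as $\delta\downarrow0$ is the lossy CI $C_W(P)$.

Let $P_G$ be the standardized Gaussian pair with correlation $\rho\in(0,1)$. Under quadratic distortion with $D_1,D_2<1-\rho$, we have $C_W(P_G)=\frac12\log\frac{1+\rho}{1-\rho}$ [3, Theorem 2].

**Theorem 4.** *Let the distortions be quadratic, with $0<D_1,D_2<1-\rho$. There are laws $P_n$, with the mean and covariance of $P_G$, such that $P_n\to P_G$ in total variation and*
$$C_W(P_n)=R_{12}(P_n)\longrightarrow\frac12\log\frac{1-\rho^2}{D_1D_2}.$$
*Consequently, if $\varepsilon<\frac14\log\frac{(1-\rho)^2}{D_1D_2}$, no finite sample size admits an $\varepsilon$-accurate estimator of $C_W$ on the laws with this mean and covariance.*

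*Proof.* Let $W\sim\mathcal N(0,\mathrm{diag}(D_1,D_2))$. Let $V$ be independent of $W$ and have finitely many atoms, with distinct first coordinates and distinct second coordinates. Put $S=V+W$. We first show that $C_W=R_{12}=I(S;V)$, by a limiting form of the argument for [3, Theorem 1].

For any reproduction $\hat X=(\hat X_1,\hat X_2)$ meeting the distortion constraints, the Shannon lower bound calculation gives
$$I(S;\hat X)\ge I(S;V)+\mathbb E\,D\big(P_{S|\hat X}\,\big\|\,\mathcal N(\hat X,\mathrm{diag}(D_1,D_2))\big).\tag{3}$$
Taking $U=\hat X=V$ shows that $R_{12}=I(S;V)$ and $C_W\le I(S;V)$.

Take any sequence of test channels whose sum rates tend to $I(S;V)$. We may make $\hat X_1,\hat X_2$ independent given $(S,U)$ without changing rates or distortions. The sum rate is then
$$I(S;U,\hat X)+I(\hat X_1;\hat X_2|U).$$
Hence both $I(\hat X_1;\hat X_2|U)$ and the divergence in (3) tend to zero.

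By Pinsker's inequality, $(S,\hat X)$ is within total variation $o(1)$ of $(\hat X+W',\hat X)$, where $W'$ is an independent copy of $W$. The characteristic function of $W$ has no zeros, so $\hat X\to V$ in law. It follows that $(S,\hat X)\to(V+W,V)$ in law.

Let $J_i$ be the atom whose $i$th coordinate is nearest to $\hat X_i$. Then $(S,J_1,J_2)\to(V+W,V,V)$ in law. By data processing and Fano's inequality,
$$H(J_1|U)\le I(J_1;J_2|U)+H(J_1|J_2)\to0.$$
Since $I(S;U)\ge I(S;J_1)-H(J_1|U)$, lower semicontinuity of mutual information gives $\liminf I(S;U)\ge I(S;V)$. Thus $C_W=I(S;V)$.

It remains to choose $V$. The matrix $\Sigma=\mathrm{Cov}(P_G)-\mathrm{diag}(D_1,D_2)$ is positive definite. Take two independent standardized $\mathrm{Bin}(n,1/2)$ variables, rotate the pair, and multiply by $\Sigma^{1/2}$ to obtain $V_n$. All but finitely many rotations give distinct coordinates, and $V_n\to\mathcal N(0,\Sigma)$ in law.

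Let $P_n$ be the law of $V_n+W$. Its density converges pointwise to that of $P_G$, so $P_n\to P_G$ in total variation. Lower semicontinuity and the Gaussian maximum-entropy bound give the stated limit for $I(V_n+W;V_n)$.

Finally, for any fixed sample size, the data from $P_n$ and $P_G$ become indistinguishable as $n\to\infty$. Their values of $C_W$ eventually differ by more than $2\varepsilon$. ∎

## IV. Proof of Theorem 1

### A. A Deviation Inequality

**Lemma 2.** *Let $P$ be a law on a finite set. For each $s$, let $c_s\in[0,1]$, $\xi_s\in\mathbb R_+^{N_1}$ and $\eta_s\in\mathbb R_+^{N_2}$ satisfy*
$$\sum_i\xi_s(i)\le1,\quad\sum_j\eta_s(j)\le1,\quad E_P\,\xi_S(i)\le\frac1{N_1},\quad E_P\,\eta_S(j)\le\frac1{N_2}.\tag{4}$$
*Let $\mathcal T$ consist of the zero function and all functions $s\mapsto c_s\langle\xi_s,f\rangle^a\langle\eta_s,g\rangle^b$, with $f,g$ probability vectors. For $0<\delta\le1/2$ and $m\ge M$,*
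$$N_1^aN_2^b\;\mathbb E\sup_{T\in\mathcal T}\big[(1-\delta)E_{\hat P}T-(1+\delta)E_PT\big]\le\frac C\delta\Big(\frac Mm\Big)^{\min\{a,b\}},$$
*where $C$ depends only on $a,b$.*

*Proof.* **Step 1: symmetrization.** We use the offset method of [16], [17]. Let $S'_1,\dots,S'_m$ be a second independent sample, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. By Jensen's inequality and exchangeability, the expected supremum is at most
$$\frac1m\mathbb E\sup_T\sum_r\Big[\sigma_r\big(T(S_r)-T(S'_r)\big)-\delta\big(T(S_r)+T(S'_r)\big)\Big]\le\frac2m\mathbb E\sup_T\sum_r(\sigma_r-\delta)T(S_r).\tag{5}$$
For $v\in[0,1]^m$ we have $\mathbb E\exp(2\delta\sum_r(\sigma_r-\delta)v_r)\le1$. So every finite $\mathcal V\subset[0,1]^m$ satisfies
$$\mathbb E\max_{v\in\mathcal V}\sum_r(\sigma_r-\delta)v_r\le\frac{\log|\mathcal V|}{2\delta}.\tag{6}$$

**Step 2: expansion into lists.** For $p\in[0,1]$, the binomial series gives
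$$p^a=\sum_{k\ge1}\omega_k\big(1-(1-p)^k\big),\qquad 0<\omega_k=\frac ak\prod_{u=1}^{k-1}\Big(1-\frac au\Big)\le k^{-1-a}.$$
Let $\omega'_\ell\le\ell^{-1-b}$ be the corresponding coefficients for $b$. For lists $I=(i_1,\dots,i_k)$ and $J=(j_1,\dots,j_\ell)$, define
$$F_I(s)=1-\prod_{u\le k}(1-\xi_s(i_u)),\qquad G_J(s)=1-\prod_{u\le \ell}(1-\eta_s(j_u)).$$
As in Maurey's sampling argument [18], draw the entries of $I$ independently from $f$. The mean of $F_I(s)$ is then exactly $1-(1-\langle\xi_s,f\rangle)^k$. The same holds for $J$ and $g$, independently. Therefore
$$\sup_T\sum_r(\sigma_r-\delta)T(S_r)\le\sum_{k,\ell\ge1}\omega_k\omega'_\ell\,Y_{k,\ell},\tag{7}$$
where
$$Y_{k,\ell}=\max_{|I|=k,\,|J|=\ell}\Big(\sum_r(\sigma_r-\delta)c_{S_r}F_I(S_r)G_J(S_r)\Big)^+.$$

**Step 3: counting lists.** Fix the sample, and put
$$z_1=\max_i\sum_r\xi_{S_r}(i),\qquad z_2=\max_j\sum_r\eta_{S_r}(j).$$
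Since $F_I(s)\le\sum_u\xi_s(i_u)$, we have $\sum_rF_I(S_r)\le kz_1$. In particular, $Y_{k,\ell}\le kz_1$.

Given $I$, call a letter $j$ *frequent* if $\sum_rF_I(S_r)\eta_{S_r}(j)\ge1$. By (4), there are at most $kz_1$ frequent letters. Deleting an entry $j$ from $J$ lowers $G_J(s)$ by at most $\eta_s(j)$. So deleting all infrequent entries lowers the sum in $Y_{k,\ell}$ by at most $\ell$.

The function $G_J$ depends only on the multiset of entries of $J$. The number of multisets of at most $\ell$ frequent letters is at most
$$\binom{\lfloor kz_1\rfloor+\ell}{\ell}\le\big(e(1+kz_1/\ell)\big)^\ell.$$
This count includes the empty multiset, which gives the zero function. There are $N_1^k$ choices of $I$, so (6) yields
$$\mathbb E_\sigma Y_{k,\ell}\le\ell+\frac{k\log N_1+\ell+\ell\log(1+kz_1/\ell)}{2\delta}.$$
Use this bound when $kz_1\ge\ell$, and $Y_{k,\ell}\le kz_1$ otherwise. In both cases,
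$$\mathbb E_\sigma Y_{k,\ell}\le\frac1\delta\Big[k\log N_1+2\ell\log\Big(1+\frac{kz_1}\ell\Big)\Big].\tag{8}$$

**Step 4: summation.** In (7), apply (8) when $k\le\ell$ and its mirror image when $k>\ell$. Choose $\theta\in(1-b,a)$. Since $\min\{k,\ell\}\le k^\theta\ell^{1-\theta}$,
$$\sum_{k,\ell}k^{-1-a}\ell^{-1-b}\min\{k,\ell\}<\infty.$$
Also, since $0<b<1<a+b$,
$$\sum_{k,\ell}k^{-1-a}\ell^{-b}\log\Big(1+\frac{kz_1}\ell\Big)\le z_1^{1-b}\sum_kk^{-a-b}\int_0^\infty x^{-b}\log\Big(1+\frac1x\Big)dx\le Cz_1^{1-b}.$$
So the mean of (7) over the signs is at most
$$\frac C\delta\big[\log(N_1N_2)+z_1^{1-b}+z_2^{1-a}\big].$$

By (4) and the bound $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{z_1}\le N_1e^{2m/N_1}$. Thus $\mathbb Ez_1\le\log N_1+2m/N_1$, and likewise for $z_2$. By concavity and (5), the left side of the lemma is at most
$$\frac C\delta\Big[\Big(\frac{M_1}m\Big)^b+\Big(\frac{M_2}m\Big)^a+\frac{N_1^aN_2^b\log(N_1N_2)}m\Big].$$
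Finally,
$$M\ge M_1^bM_2^{1-b}=N_1^aN_2^b\,N_2^{(1-b)\lambda/a},$$
and symmetrically $M\ge N_1^aN_2^b\,N_1^{(1-a)\lambda/b}$. Hence $N_1^aN_2^b\log(N_1N_2)\le CM$, which completes the proof. ∎

### B. Transfer of the Dual Certificate

Assume $\varepsilon\le1$ and set $\delta=\varepsilon/8$. Fix $P$ and, for now, $\beta$. All functions below are restricted to the support of $P$.

Let $f^*$ maximize $E_P\log\langle A_S,f\rangle$ over probability vectors. Its optimality condition is $E_P[A_S(i)/\langle A_S,f^*\rangle]\le1$ for all $i$. Let $f_0$ be the average of $f^*$ and the uniform vector. Define $g_0$ in the same way from $B$. Then
$$\xi_s=\frac{A_s}{2N_1\langle A_s,f_0\rangle},\qquad\eta_s=\frac{B_s}{2N_2\langle B_s,g_0\rangle}$$
satisfy (4). Since $A_s$ and $B_s$ each have an entry equal to $1$, the function $Z_0=Z_{f_0,g_0}$ is at least $1/(4N_1N_2)$.

Let $Z^*$ attain $L_\beta(P)$. Its optimality condition is $E_P[Z/Z^*]\le1$ for all $Z\in\mathcal Z_\beta$. Define the truncated certificate
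$$w_\beta=1/\max\{Z^*,\delta Z_0\}\in[1,\,4N_1N_2/\delta].$$
Using $\log\max\{1,x\}\le x$, we obtain
$$L_\beta(P)-\delta\le E_P\log w_\beta\le L_\beta(P),\qquad E_P[w_\beta Z]\le1\quad(Z\in\mathcal Z_\beta).\tag{9}$$
For the empirical law,
$$E_{\hat P}\log w_\beta-\log\max_{f,g}E_{\hat P}[w_\beta Z_{f,g}]\le L_\beta(\hat P)\le E_{\hat P}\log w_\beta+\delta.\tag{10}$$
The first inequality is Jensen's. The second follows by taking $Z=(Z^*+\delta Z_0)/(1+\delta)$ in (2).

Next we discretize $\beta$. For every $Q$, the value $L_\beta(Q)$ is nondecreasing in $\beta$ and lies in $[0,\log(N_1N_2)]$. Since $R(Q)\ge0$, a maximizer in (2) has $\beta_iD_i\le\log(N_1N_2)$. Rounding each finite $\beta_i$ up to a multiple of $\delta/D_i$ loses at most $2\delta$ in total. So one grid of at most $(\delta^{-1}\log(N_1N_2)+2)^2$ multipliers computes (2) to within $2\delta$ for every $Q$.

Let $m\ge CM$, and note that $M\ge\sqrt{N_1N_2}$. For large $C$, Hoeffding's inequality and a union bound show that, with probability at least $5/6$,
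$$|E_{\hat P}\log w_\beta-E_P\log w_\beta|\le\delta\quad\text{for every grid point }\beta.\tag{11}$$
On this event, (9) and (10) give $R(\hat P)\le R(P)+4\delta$.

For the other direction, fix the grid point $\beta$ that is best for $P$. With $c_s=\delta w_\beta(s)Z_0(s)\in[0,1]$,
$$w_\beta(s)Z_{f,g}(s)=\delta^{-1}(2N_1)^a(2N_2)^b\,c_s\langle\xi_s,f\rangle^a\langle\eta_s,g\rangle^b.$$
For large $C$, Lemma 2, Markov's inequality and (9) show that, with probability at least $5/6$,
$$\max_{f,g}E_{\hat P}[w_\beta Z_{f,g}]\le\frac{1+2\delta}{1-\delta}\le e^{4\delta}.$$
Together with (9)–(11), this gives $L_\beta(\hat P)\ge L_\beta(P)-6\delta$, and hence $R(\hat P)\ge R(P)-8\delta$. Both events hold together with probability at least $2/3$. ∎

## V. Proof of Theorem 2

### A. Determination of a Critical Support Size

By symmetry, assume $M_1\ge M/2$. In the lossless instance, define the saving over separate uniform coding by
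$$\Gamma(Q)=a\log N_1+b\log N_2-R(Q).$$
It has three properties.

First, taking $U$ constant gives $\Gamma\ge0$. The uniform law has $\Gamma=0$, because independent components satisfy $I(S;U)\ge I(X_1;U)+I(X_2;U)$.

Second, for any mixture $Q=\sum_jp_jQ_j$,
$$\sum_jp_j\Gamma(Q_j)-H(p)\le\Gamma(Q)\le\sum_jp_j\Gamma(Q_j).\tag{12}$$
Indeed, (2) expresses $R$ as a minimum of linear functions, which gives the upper bound. For the lower bound, use $Z=\sum_jp_jZ_j$, with $Z_j$ optimal for $Q_j$.

Third, suppose $Q$ has at most $n$ atoms. Taking $U=X_1$ gives $R(Q)\le(1-b)\log N_1+b\log n$, so
$$\Gamma(Q)\ge b\log(M_1/n).\tag{13}$$
For uniform $P$, the plug-in error is therefore always at least $b\log(M_1/m)$. This proves part 1.

For part 2 we may assume that $M$ is large, by decreasing $c$. Let $Q_n$ be the empirical law of $n$ independent uniform pairs, and let $\phi(n)=\mathbb E\Gamma(Q_n)$. We draw four consequences from (12).

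- The function $\phi$ is nonincreasing, since $Q_{n+1}$ is the average of its leave-one-out laws.
- Splitting a sample into $k$ blocks gives $\phi(n)\le\phi(kn)+\log k$.
- We have $\phi(n)\to0$, since $\Gamma$ is bounded and $Q_n$ contains a uniform component whose weight tends to one almost surely.
- Changing one sampled pair changes $\Gamma(Q_n)$ by at most $h_2(1/n)$, where $h_2$ is the binary entropy. This uses the fact that all point masses have the same $\Gamma$. The Efron–Stein inequality then gives $\mathrm{Var}\,\Gamma(Q_n)\le n\,h_2(1/n)^2$, which tends to zero uniformly in the alphabets.

Set $\Delta=4\varepsilon+6$, and let $t$ be the largest integer with $\phi(t)\ge\Delta$. By (13), $t\ge\lfloor M_1e^{-\Delta/b}\rfloor$. The first two consequences give
$$\phi(n)\le\Delta+\log(1+t/n)\quad(n\ge1),\qquad\phi(n)\ge\Delta-\log2\quad(n\le2t).\tag{14}$$
Below, $o(1)$ refers to $t\to\infty$ and is uniform in the alphabets.

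### B. Construction of Two Random Sources

We use moment matching, as in the lower bounds for entropy estimation [11]–[13]. The following lemma is proved in Appendix B.

**Lemma 3.** *Let $0<\tau\le1/100$, let $K\ge1$ be an integer, and put $v_j=j^2/(\tau t)$. There are finitely supported probability laws $\mu_0,\mu_1$ on $[0,v_K]$, with equal moments up to order $K$, such that:*

1. *$\mu_0$ is supported on $\{v_0,\dots,v_K\}$, and $\mu_0(v_j)\le2\tau/j^2$ for $j\ge1$;*
2. *$\mu_1(1/t)\ge1-4\tau$.*

Take $K=\lceil2\log t\rceil$. Fix $\tau\le1/100$, depending only on $\varepsilon$, so small that
$$\sum_{j\ge1}\frac{2\tau}{j^2}\Big[\Delta+\log\Big(1+\frac{j^4}{2\tau^2}\Big)\Big]\le\frac1{100}.\tag{15}$$

Given $\mu\in\{\mu_0,\mu_1\}$, build a random measure on pairs as follows. Independently for each $v>0$ in the support of $\mu$, draw $n_v\sim\mathrm{Poisson}(\mu(v)/v)$. Place $n_v$ points, each of mass $v$, at independent uniform positions. Then add $\mu(0)$ times the uniform law.

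The total mass $\Omega$ has mean $1$ and variance $\sum_v\mu(v)v\le v_K=o(1)$. Let $P$ be the normalized measure, chosen arbitrarily if $\Omega=0$.

Under $\mu_0$, (12) and (14) give
$$\mathbb E[\Omega\,\Gamma(P)]\le\sum_{v>0}v\,\mathbb E\big[n_v\big(\Delta+\log(1+t/n_v)\big)\big]\le\sum_{v>0}\mu_0(v)\Big[\Delta+\log\Big(1+\frac{tv}{\mu_0(v)}\Big)\Big]\le\frac1{100}.$$
Here we used (15) and the fact that $x\log(1+y/x)$ is concave and increasing in $x\ge0$, with value $0$ at $x=0$. By Markov's inequality,
$$\Pr\nolimits_{\mu_0}\{\Gamma(P)\le1\}\ge0.98-o(1).\tag{16}$$

Under $\mu_1$, with probability $1-o(1)$ we have $3t/4\le n_{1/t}\le2t$ and $\Omega\le3/2$. The points of mass $1/t$ then carry at least half of $P$. By (14) and the variance bound, their empirical law has saving at least $\Delta-1$ with probability $1-o(1)$. Applying (12) to this component and the remainder gives $\Gamma(P)\ge(\Delta-1)/2-\log2$. Thus
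$$\Pr\nolimits_{\mu_1}\{\Gamma(P)\ge2\varepsilon+3/2\}=1-o(1).\tag{17}$$

### C. Indistinguishability of the Samples

Put $m'=\tau t/(2e^2K)$. Observe a Poisson process whose intensity is $m'$ times the unnormalized measure. A point of mass $v$ is then observed a $\mathrm{Poisson}(m'v)$ number of times. Regard each observation from the uniform component as a separate point observed once.

By Poisson splitting, the numbers of points observed exactly $k$ times, for $k\ge1$, are independent Poisson variables with means
$$\Lambda_k(\mu)=\frac{m'}{k!}\int e^{-m'v}(m'v)^{k-1}\,d\mu(v).$$
Given these numbers, the positions of the points are independent and uniform under either prior. The total variation distance between the two laws of the data is therefore at most $\sum_k|\Lambda_k(\mu_0)-\Lambda_k(\mu_1)|$.

Expand the exponentials. The terms of degree at most $K$ in $v$ cancel. Since $m'v_K=K/(2e^2)$, the distance is at most
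$$m'\sum_{r>K}\frac{(2m'v_K)^r}{r!}\le m'\sum_{r>K}e^{-r}\le\frac1t.\tag{18}$$

Suppose an $\varepsilon$-accurate estimator uses $m\le m'/4$ samples. With probability $1-o(1)$, the process supplies at least $m$ observations. Given their number and the random measure, the observations in random order are independent with law $P$.

By (16) and (17), the estimator distinguishes the two priors with error probabilities summing to at most $2/3+0.02+o(1)$. By (18), that sum is at least $1-1/t$. This is a contradiction for large $M$. Hence
$$m>m'/4\ge c\,t/\log t.$$
Since $t\ge\lfloor M_1e^{-\Delta/b}\rfloor$ and $M_1\ge M/2$, part 2 follows. ∎

## VI. Conclusion

For non-degenerate weights and fixed accuracy, the amount of data needed to compute the Gray-Wyner RD function is governed by $M=N_2N_1^{\lambda/b}+N_1N_2^{\lambda/a}$. The plug-in estimate needs order $M$ samples in the worst finite instance, and every estimator needs at least order $M/\log M$. Under quadratic distortion and a second-moment bound, the same exponents hold with $N_i=D_i^{-1/2}$. At small distortions, no finite sample size guarantees an accurate estimate of the lossy Wyner's CI.

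We have not closed the logarithmic gaps for general estimators or determined the dependence on $\varepsilon$.

## Appendix A: Proof of Theorem 3

Write $R(P;D)$ to display the levels $D=(D_1,D_2)$. For $\kappa>1$,
$$R(P;D/\kappa^2)\le R(P;D)+2\log\kappa.\tag{19}$$
To see this, add to $\hat X_i$ the term $(1-\kappa^{-2})(X_i-\hat X_i)$ and independent Gaussian noise of variance $\kappa^{-2}(1-\kappa^{-2})D_i$. The new distortion is at most $D_i/\kappa^2$. By the Gaussian channel capacity bound, each private rate grows by at most $\log\kappa$.

**Upper bound.** Fix $0<\delta<1/4$ and $T\ge1$. Let $q_i$ clip its argument to $[-T,T]$ and round it to the nearest multiple of $\delta\sqrt{D_i}$ in that interval. Put $Y=(q_1(X_1),q_2(X_2))$. Let $R^\sharp$ be the RD function of $Y$ at levels $D$, with reproductions restricted to the same grids. This is a finite instance with $N_i\le3T/(\delta\sqrt{D_i})$.

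We have $|q_i(x)-q_i(\hat x)|\le|x-\hat x|+2\delta\sqrt{D_i}$. Apply $q_i$ to the sources and reproductions of any test channel at levels $(1-2\delta)^2D$. Data processing and (19) give
$$R^\sharp\le R(P;D)-2\log(1-2\delta).$$

Conversely, take a test channel from $Y$ to $(U,\hat Y_1,\hat Y_2)$, and view it as a channel from $S$. Its rates are unchanged. Let $V_i$ be $X_i$ minus its clipped value. Then $\mathbb EV_i^2\le1$ and $p_i=\Pr\{V_i\ne0\}\le T^{-2}$.

Set $\hat V_i=0$ when $V_i=0$. Otherwise let $\hat V_i$ be $V_i$ plus independent Gaussian noise of variance $\delta^2D_i$. The reproduction $\hat Y_i+\hat V_i$ has distortion at most $(1+2\delta)^2D_i$. It increases the private rate by at most
$$I(V_i;\hat V_i)\le h_2(p_i)+\frac{p_i}2\log\Big(1+\frac1{p_i\delta^2D_i}\Big).$$
This is at most $\delta$ if $T^2=C_\delta\log(1/(D_1D_2))$ with $C_\delta$ large. For sources in $[-1,1]^2$, it is zero with $T=1$. By (19),
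$$R(P;D)\le R^\sharp+2\delta+2\log(1+2\delta).$$

Choose $\delta$ so that $|R^\sharp-R(P;D)|\le\varepsilon/2$. Theorem 1 estimates $R^\sharp$ to within $\varepsilon/2$ from $CT^2M_D$ quantized samples. Since $\log(1/(D_1D_2))\le4\log M_D$, both upper bounds follow.

**Lower bound.** Let $X_i$ take values among the $N_i=\lfloor D_i^{-1/2}\rfloor+1$ multiples of $\sqrt{D_i}$ in $[0,1]$. Given a reproduction with distortion at most $D_i$, round it to the nearest integer multiple of $\sqrt{D_i}$. The resulting error, divided by $\sqrt{D_i}$, is an integer with second moment at most $4$. Hence
$$H(X_i|\hat X_i)\le\tfrac12\log\big(2\pi e(4+\tfrac1{12})\big)<3.$$
So $I(S;\hat X_i|U)\ge H(X_i|U)-3$, and $R(P;D)$ is within $6$ of the lossless RD function of $P$. An $\varepsilon$-accurate estimator of $R(P;D)$ is thus $(\varepsilon+6)$-accurate for the lossless instance. Theorem 2 and $M(N_1,N_2)\ge M_D>e$ complete the proof. ∎

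## Appendix B: Proof of Lemma 3

Let $\theta_j$ be the value at $\tau$ of the $j$th Lagrange basis polynomial for the nodes $0,1,4,\dots,K^2$. Every polynomial $p$ of degree at most $K$ satisfies $p(\tau)=\sum_j\theta_jp(j^2)$. For $j\ge1$,
$$|\theta_j|\le\frac\tau{j^2}\prod_{\substack{1\le i\le K\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2\tau}{j^2}\cdot\frac{(K!)^2}{(K-j)!\,(K+j)!}\le\frac{2\tau}{j^2}.$$
Also $\theta_0=\prod_{i=1}^K(1-\tau/i^2)>0$.

Form one measure by placing mass $\theta_j^+$ at each $j^2$. Form a second by placing mass $1$ at $\tau$ and mass $\theta_j^-$ at each $j^2$. Their moments of orders $0,\dots,K$ agree, and their common total mass lies in $[1,1+4\tau]$. Normalize both measures and divide all locations by $\tau t$ to obtain $\mu_0$ and $\mu_1$. ∎
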